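# Sharp exchange bounds for covariance in matroid Gibbs models

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-element exchanges at one basis of a matroid are easy to list, but a random basis may lie far from all of them. Their weighted Laplacian $L$ was known to approximate the Gibbs covariance $C$ within factors that can be exponential in the total exchange activity $s$. We prove that
$$(1+9s)^{-2}L\preceq C\preceq(1+4s)L$$
for every matroid, reference basis, and temperature, and that neither exponent can be improved. On $n$ elements, each nonzero eigenvalue of $C$ lies between constant multiples of $n^{-3}$ and $n\log n$ times its low-temperature scale, again with optimal exponents. The sampling threshold for relative covariance recovery therefore holds at all temperatures, up to polynomial factors. At small local activity, a cluster expansion gives constants independent of $n$. The numerical constants and the polynomial in the sampling bound are not optimized.

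## 1 Introduction

A relative covariance approximation has to capture every variance, including the exponentially small ones. For Gibbs distributions on matroid bases, Mantis Discovery [11] compared the covariance with the Laplacian of the exchanges at one basis. The same paper found the covariance scales and the sampling threshold of a fixed finite model as its temperature tends to zero. Those arguments are effective when a reference configuration has substantial probability. In a large model, even the most likely basis can be exponentially rare.

This leaves two questions. How much does the exchange Laplacian lose when the reference basis is rare? And do the low-temperature scales remain valid when the model grows and the temperature is arbitrary?

We show that the loss is polynomial in total activity and determine both exponents. The upper comparison follows by counting the exchanges that a basis is forced to use. The lower comparison rests on a variance inequality for a circuit and a cocircuit with two common elements. These two tools also locate every eigenvalue and the sampling threshold within polynomial factors.

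**Relation to prior work.** The closest result is [11, Theorem 3.1], recalled in (2). Theorem 2.1 replaces its exponential factors by polynomial ones. For matroids, Section 3 gives versions of [11, Theorem 2.1 and Proposition 2.2] that are uniform in size and temperature. Section 4 adapts the tree summation of [11, Theorem 4.1], which concerns hard-core models.

Log-concavity bounds the covariance above by the diagonal matrix of marginals [2], and leads to Poincaré [1] and matrix concentration [5] inequalities. These are upper bounds on fluctuations. For uniform matroids, Cesari and Colomboni [4] prove a sharp lower bound, and an effective-resistance bound, in terms of the marginal variances. The covariance is itself a Laplacian in that case, whereas general matroids can have positive correlations [9]. We know of no earlier two-sided comparison with polynomial loss for all matroids.

Our combinatorial inputs are exchange theorems of Brualdi [3] and Greene [7]. The determinantal description of regular matroids [10] suggested the form of the lower bounds, but is not used in the proofs. Standard matroid facts are in [12].

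**Exchanges and activities.** Fix a matroid of rank $r$ on a set $E$ of size $n$, with at least two bases. Given costs $c_g$ and $\tau>0$, put $w_g=\exp(-c_g/\tau)$. For $S\subseteq E$, write
$$w(S)=\sum_{g\in S}w_g,\qquad p(S)=Z^{-1}\prod_{g\in S}w_g,$$
where $Z$ makes $p$ a probability distribution on bases. Let $C=\operatorname{Cov}_p(\mathbf 1_B)$.

Fix a basis $B_0$. An *exchange* is a pair $h=(e,f)$ with $e\in B_0$, $f\notin B_0$, and $B_0-e+f$ a basis. The exchanges are the edges of a bipartite graph $G$ on $E$. With $u_g$ the coordinate vectors, define
$$q_h=\frac{w_f}{w_e},\qquad L=\sum_hq_h(u_f-u_e)(u_f-u_e)^\top,\qquad s=\sum_hq_h. \tag{1}$$
Let $s_g$ be the sum of the activities $q_h$ at $g$. The comparison in [11] is
$$Q^{-2}L\preceq C\preceq QL,\qquad Q=\prod_h(1+q_h)\le\exp(s). \tag{2}$$

Throughout, $v\in\mathbb R^E$ is a test direction, $X(B)=v^\top\mathbf 1_B$, $X_0=X(B_0)$, and $a_h=v_f-v_e$. Thus $v^\top Cv=\operatorname{Var}X$ and $v^\top Lv=\sum_hq_ha_h^2$. Upright $\mathrm e$ is Euler's number.

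## 2 How closely do exchanges determine covariance?

Put $D(S)=|S\setminus B_0|$ and $\bar D=\mathbb E D(B)$.

**Theorem 2.1.** *For every matroid, reference basis, and temperature,*
$$\frac{L}{6(1+3s)(1+4s)}\preceq C\preceq3(1+\bar D)L,\qquad \bar D\le\min\{s,r,n-r\}. \tag{3}$$
*Moreover,*
$$(1+9s)^{-2}L\preceq C\preceq(1+4s)L. \tag{4}$$

If $B_0$ has minimum cost, then $s\le n^2/4$. The matrix $L$, which takes $r(n-r)$ feasibility tests to form, is then within polynomial factors of $C$ at all temperatures. In the same setting, $Q$ can equal $2^{n^2/4}$. By congruence, the bounds also hold for any linear features of $\mathbf 1_B$.

Write $\Gamma_f$ for the fundamental circuit of $f\notin B_0$ and $\Delta_e$ for the fundamental cocircuit of $e\in B_0$. Each consists of the element and its neighbors in $G$. Recall that a circuit and a cocircuit never meet in exactly one element.

### 2.1 Forced exchanges

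We use two classical theorems about bases $B_1,B_2$ of a matroid.

- **Brualdi [3].** There is a bijection $\pi:B_1\setminus B_2\to B_2\setminus B_1$ such that every $B_1-e+\pi(e)$ is a basis.
- **Greene [7].** If $A_i\subseteq B_i$ and $|A_1|+|A_2|$ exceeds the rank, there are nonempty $R\subseteq A_1$ and $F\subseteq A_2$ such that $B_1-R+F$ and $B_2-F+R$ are bases.

For $P\subseteq B_0$ and $P'\subseteq E\setminus B_0$, define
$$\nu(B)=|P\setminus B|+|P'\cap B|-D(B),\qquad \Phi(B)=\max\{\nu(B),0\}.$$
Any pairing of $B_0\setminus B$ with $B\setminus B_0$ has at least $\Phi(B)$ pairs in $P\times P'$.

**Lemma 2.2.** *Suppose the exchanges in $P\times P'$ have total activity $\sigma$, and each has activity at most $q$. Then*
$$\mathbb E[D\Phi]\le3(1+\bar D)\sigma,\qquad \mathbb E\Phi^2\le25|P||P'|q.$$

*Proof.* If $\nu(B)>0$, contract $B\cap B_0$ and apply Greene's theorem. It gives nonempty $R\subseteq P\setminus B$ and $F\subseteq P'\cap B$ such that $B_0-R+F$ and $B-F+R$ are bases. By Brualdi's theorem, $G$ matches $R$ with $F$. Replacing $B$ by $B-F+R$ lowers both $\nu$ and $D$ by $|R|$.

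Repeat until $\nu\le0$. Elements of $P$ are only added and elements of $P'$ are only removed, so the successive matchings are disjoint. Every basis $B$ thus receives a basis $B'$ and a possibly empty matching $H\subseteq P\times P'$ of $G$, with
$$|H|\ge\Phi(B),\qquad D(B)=D(B')+|H|,\qquad p(B)=p(B')\prod_{h\in H}q_h.$$
The basis $B'$ and the vertex set of $H$ determine $B$.

The products over matchings of size $j$ sum to at most $\sigma^j/j!$. Hence
$$\mathbb E[D\exp(\Phi)]\le\sum_{j\ge0}(\bar D+j)\frac{(\mathrm e\sigma)^j}{j!}=(\bar D+\mathrm e\sigma)\exp(\mathrm e\sigma).$$
Multiply the inequality $\Phi\le \mathrm e\sigma-1+\exp(\Phi-\mathrm e\sigma)$ by $D$ and take expectations. This gives $\mathbb E[D\Phi]\le \mathrm e\sigma(1+\bar D)$.

For the second bound, put $y=(|P||P'|q)^{1/2}$. Counting vertex sets gives
$$\mathbb P(|H|=j)\le\binom{|P|}j\binom{|P'|}jq^j\le\frac{y^{2j}}{(j!)^2}.$$
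If $y\le1$, summation yields $\mathbb E\Phi^2\le3y^2$. If $y>1$, it yields $\mathbb E\exp(\Phi)\le\exp(2\sqrt{\mathrm e}\,y)$. Then $\mathbb P(\Phi\ge2\sqrt{\mathrm e}\,y+t)\le\exp(-t)$, so $(\mathbb E\Phi^2)^{1/2}\le2\sqrt{\mathrm e}\,y+\sqrt2\le5y$. □

*Proof of the upper bounds in (3).* Let $x_1\le\dots\le x_D$ be the values of $v$ on $B_0\setminus B$, and $y_1\le\dots\le y_D$ its values on $B\setminus B_0$. Then
$$(X-X_0)^2\le D\sum_i(y_i-x_i)^2.$$
For $t<t'$, let $\Phi_{t,t'}$ correspond to $P=\{e\in B_0:v_e\le t\}$ and $P'=\{f\notin B_0:v_f\ge t'\}$. Both lists are sorted, so exactly $\Phi_{t,t'}(B)$ indices satisfy $x_i\le t$ and $y_i\ge t'$. Use the identity
$$(y-x)_+^2=2\iint_{t<t'}\mathbf 1\{x\le t,\ y\ge t'\}\,dt\,dt'$$
before and after applying Lemma 2.2:
$$\mathbb E\Big[D\sum_i(y_i-x_i)_+^2\Big]=2\iint_{t<t'}\mathbb E[D\Phi_{t,t'}]\,dt\,dt'\le3(1+\bar D)\sum_hq_h(a_h)_+^2.$$
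Adding the same bound for $-v$ gives $\operatorname{Var}X\le\mathbb E(X-X_0)^2\le3(1+\bar D)v^\top Lv$.

If $e\in B_0\setminus B$, the circuit in $B+e$ meets $\Delta_e$ in a second element $f$. Then $B-f+e$ is a basis and $p(B)=q_{ef}\,p(B-f+e)$. Thus $\mathbb P(e\notin B)\le s_e$, and summing over $e$ gives $\bar D\le s$. The bounds by $r$ and $n-r$ hold for every basis. □

### 2.2 Circuits and cocircuits

Call an independent set $I$ of size $r-1$ a *ridge*, and let $K(I)=\{g:I+g\text{ is a basis}\}$. Fix a circuit $\Gamma$. Let $J(I)$ be the convex hull of $\{v_g:g\in\Gamma\cap K(I)\}$, and let $\ell(I)$ be its length, taken to be zero if it is empty. The first lemma shows that these intervals detect a difference $v_e-v_f$ at every basis.

**Lemma 2.3.** *Let $\Delta$ be a cocircuit with $\Gamma\cap\Delta=\{e,f\}$. For every basis $B$, the intervals $J(B-b)$ with $b\in B\cap\Delta$ cover every point strictly between $v_e$ and $v_f$.*

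*Proof.* Work in the contraction by $B\setminus\Delta$. There $B\cap\Delta$ is a basis with fundamental cocircuits $K(B-b)$, the set $\Delta$ is a cocircuit, and what remains of $\Gamma$ is a union of circuits. One of these circuits, $\Gamma'$, contains $e$ and therefore also $f$.

Suppose an intermediate point $t$ is uncovered. Split $\Gamma'$ into $\Gamma_-$, where $v\le t$, and $\Gamma_+$, where $v>t$. Both parts are proper subsets of a circuit, so both are independent. Let $B_\pm$ consist of those $b\in B\cap\Delta$ for which $K(B-b)$ meets $\Gamma_\pm$. Then $B_\pm$ spans $\Gamma_\pm$, and $B_-\cap B_+=\varnothing$ because $t$ is uncovered.

Extend each $\Gamma_\pm$ to a basis of the closure of $B_\pm$. The union of the two extensions spans the independent set $B_-\cup B_+$ and is no larger than that set. It is therefore independent, although it contains $\Gamma'$. This is a contradiction. □

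A ridge can lie in many bases, so a direct average over $B$ would count it many times. Keeping only maximal intervals avoids this loss. For $A\subseteq E$, let $U_A(B)$ be the total length of $\bigcup_{b\in B\cap A}J(B-b)$, and put
$$W_k(\Gamma)=\sum_{I:\,D(I)\le k}p(I)\ell(I)^2.$$

**Lemma 2.4.** *For every $A\subseteq E$ and integer $k\ge0$,*
$$\sum_{B:\,D(B)\le k}p(B)U_A(B)^2\le w(A)W_k(\Gamma), \tag{5}$$
$$W_k(\Gamma)\le2\sum_{B:\,D(B)\le k+1}p(B)\,(X(B)-\mathbb EX)^2\sum_{g\in\Gamma\cap B}\frac1{w_g}. \tag{6}$$

*Proof.* Call $b\in B\cap A$ *maximal at $B$* if no $b'\in B\cap A$ has $J(B-b')\supsetneq J(B-b)$. For a ridge $I$, set
$$T(I)=\{g\in A\cap K(I):g\text{ is maximal at }I+g\}.$$
Suppose $b,b'$ are maximal at $B$ and have different nonempty intervals. We claim that $T(B-b)$ and $T(B-b')$ are disjoint.

Neither interval contains the other, so we may assume that each endpoint of $J(B-b)$ is strictly below the corresponding endpoint of $J(B-b')$. Choose $x\in\Gamma\cap K(B-b)$ with smallest value and $y\in\Gamma\cap K(B-b')$ with largest value. Then $x\notin K(B-b')$ and $y\notin K(B-b)$. In the rank-two contraction by $B-b-b'$, this places $x$ in the parallel class of $b$ and $y$ in that of $b'$.

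Any $g\in A\cap K(B-b)\cap K(B-b')$ lies in a third parallel class. For the basis $B'=B-b+g$, it follows that $x,y\in K(B'-b')$. Hence $J(B'-b')$ strictly contains $J(B'-g)=J(B-b)$. Thus $g\notin T(B-b)$, proving the claim.

Now select one $b$ for each nonempty maximal interval at $B$. Each $T(B-b)$ contains $b$, and by the claim their weights sum to at most $w(A)$. Cauchy–Schwarz gives
$$U_A(B)^2\le w(A)\sum_{b\text{ maximal at }B}\frac{\ell(B-b)^2}{w(T(B-b))}.$$
Multiply by $p(B)=p(B-b)w_b$ and group the terms by $I=B-b$. For a fixed $I$, the weights $w_b$ sum to at most $w(T(I))$. This proves (5).

The length $\ell(I)$ is zero or the difference between two values $X(I+g)$ with $g\in\Gamma\cap K(I)$. Therefore
$$\ell(I)^2\le2\sum_{g\in\Gamma\cap K(I)}(X(I+g)-\mathbb EX)^2.$$
Multiply by $p(I)=p(I+g)/w_g$ and sum to obtain (6). □

**Proposition 2.5.** *If a circuit $\Gamma$ and a cocircuit $\Delta$ intersect in $\{e,f\}$, then*
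$$(v_e-v_f)^2\le2\Big(\sum_{g\in\Delta}w_g\Big)\Big(\sum_{g\in\Gamma}\frac1{w_g}\Big)\operatorname{Var}X.$$
*In particular, every exchange $h=(e,f)$ satisfies*
$$q_ha_h^2\le2(1+s_e)(1+s_f)\operatorname{Var}X. \tag{7}$$

*Proof.* Lemma 2.3 gives $U_\Delta(B)\ge|v_e-v_f|$ for all $B$. Apply Lemma 2.4 with $k=n$. For $\Delta_e$ and $\Gamma_f$, the two sums are $w_e(1+s_e)$ and $(1+s_f)/w_f$. □

Adding (7) over all exchanges would introduce a dependence on $n$. We instead sum before applying (6).

*Completion of the proof of Theorem 2.1.* Take $k=\lfloor2s\rfloor$. Since $\bar D\le s$, Markov's inequality gives $\mathbb P(D\le k)\ge1/2$. Let a superscript $f$ indicate the circuit $\Gamma_f$, and put $W=\sum_{f\notin B_0}w_fW_k(\Gamma_f)$. Every basis satisfies
$$\sum_{f\notin B_0}\ \sum_{g\in\Gamma_f\cap B}\frac{w_f}{w_g}\le D(B)+s.$$
Hence (6) gives $W\le2(1+3s)\operatorname{Var}X$.

For an exchange $h=(e,f)$ and any basis $B$, Lemma 2.3 and the inequality $(x+y)^2\le\frac32x^2+3y^2$ give
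$$a_h^2\le\tfrac32\,\mathbf 1\{e\in B\}\,\ell^f(B-e)^2+3\,U^f_{\Delta_e-e}(B)^2.$$
Multiply by $q_hp(B)$, and sum over $h$ and over bases with $D(B)\le k$.

In the first term, $q_hp(B)=w_fp(B-e)$. A ridge $I$ arises from at most $|B_0\setminus I|=D(I)+1\le k+1$ choices of $e$, so this term contributes at most $\frac32(k+1)W$. In the second term, use (5) and $q_hw(\Delta_e-e)=w_fs_e$. Its contribution is at most $3sW$. Consequently
$$\tfrac12v^\top Lv\le\tfrac32(1+4s)W\le3(1+4s)(1+3s)\operatorname{Var}X,$$
which completes (3).

For $s\ge3$, we have $6(1+3s)(1+4s)\le(1+9s)^2$. For $s\le3$, use (2) and $\exp(s)\le1+9s$. Similarly, $3(1+s)\le1+4s$ for $s\ge2$, while $\exp(s)\le1+4s$ for $s\le2$. This proves (4). □

### 2.3 Optimality

**Proposition 2.6.** *For every $s>0$, some model and direction have $v^\top Cv=(1+s)^{-2}v^\top Lv>0$. There are also real-representable matroids of arbitrarily large rank $r$, with zero costs and $s=O(r\log r)$, in which some direction has*
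$$v^\top Cv\ge c\,r\,v^\top Lv>0.$$
*Here $c>0$ is an absolute constant.*

For the first statement, take a rank-one matroid with $B_0=\{e\}$ and $v=u_e$. Then $v^\top Cv=s/(1+s)^2$ and $v^\top Lv=s$. Appendix A proves the second.

Both factors in (3) are therefore optimal up to absolute constants. The upper factor in (4) is optimal up to a logarithm.

## 3 Covariance scales at every temperature

Now let $B_0$ have minimum cost, so that every $q_h\le1$. Let $V_t$ be the span of the vectors $\mathbf 1_B-\mathbf 1_{B_0}$ with $c(B)-c(B_0)\le t$, and let $V=V_\infty$. Let $G_t$ be the spanning subgraph of $G$ formed by exchanges with $c_f-c_e\le t$, and define $G_{<t}$ similarly. As noted in [11, Section 3.1], Brualdi's theorem shows that the exchange vectors of $G_t$ span $V_t$. Thus $V_t$ consists of the vectors with sum zero on each component of $G_t$.

For $1\le j\le\dim V$, put $\gamma_j=\min\{t\ge0:\dim V_t\ge j\}$, and let $\lambda_j$ be the $j$th largest eigenvalue of $C$.

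**Theorem 3.1.** *For every matroid, all costs, every $\tau>0$, and every $j\le\dim V$,*
$$\frac1{128n^3}\le\lambda_j\exp(\gamma_j/\tau)\le50n(1+\log n).$$
*Neither power of $n$ can be improved.*

*Proof.* Write $q=\exp(-\gamma_j/\tau)$. For the lower bound, take a nonzero $v\in V_{\gamma_j}$ and scale it so that $2\operatorname{Var}X=1$. Put $\rho_g=1+s_g$. Extend $q_{xg}$ symmetrically, with value zero on nonedges. By (7),
$$q_{xg}(v_x-v_g)^2\le\rho_x\rho_g. \tag{8}$$

We first show that the union $\Lambda$ of the intervals $\Lambda_g=[v_g-\rho_g,v_g+\rho_g]$ has length at most $16n$. Take a minimal subcover from the inclusion-maximal intervals, ordered from left to right. Its odd members are pairwise disjoint, as are its even members. Hence some $A\subseteq E$ indexes disjoint maximal intervals with $|\Lambda|\le4\sum_{x\in A}\rho_x$.

Fix $g\in E$. A maximal interval meeting $\Lambda_g$ contains one of its endpoints. So at most two $x\in A$ have intervals meeting $\Lambda_g$, and each has $q_{xg}\le1$. For the remaining $x$, inequality (8) and Jensen's inequality give
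$$q_{xg}\le\frac{\rho_g}2\int_{\Lambda_x}\frac{dt}{(t-v_g)^2}.$$
These terms sum to at most one, since their intervals are disjoint and outside $\Lambda_g$. Thus
$$\sum_{x\in A}\rho_x=|A|+\sum_g\sum_{x\in A}q_{xg}\le4n,$$
and $|\Lambda|\le16n$.

Dilate each $\Lambda_g$ about its center by $q^{-1/2}\ge1$. The new union has length at most $16nq^{-1/2}$, because each dilated interval lies in the dilation of its component of $\Lambda$. By (8), this union contains the segment from $v_e$ to $v_f$ for every edge of $G_{\gamma_j}$. On each component of that graph, $v$ therefore has mean zero and oscillation at most $16nq^{-1/2}$. It follows that
$$\|v\|^2\le\frac n4\cdot\frac{256n^2}q=\frac{128n^3}q\operatorname{Var}X.$$
Since $\dim V_{\gamma_j}\ge j$, the min–max principle gives the lower bound.

For the upper bound, let $S$ be a union of components of $G_{<\gamma_j}$, and put $\phi_S=|B\cap S|-|B_0\cap S|$. Its positive part is $\Phi$ for $(P,P')=(B_0\setminus S,\,S\setminus B_0)$. Its negative part is the same quantity for $E\setminus S$. Every exchange crossing this cut has activity at most $q$, so Lemma 2.2 gives
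$$\mathbb E\phi_S^2\le25q|S|(n-|S|). \tag{9}$$

Let $v\ge0$ be constant on those components, with entries $v_{(1)}\ge\dots\ge v_{(n)}$. Since $X-X_0=\int_0^\infty\phi_{\{v>t\}}\,dt$, Minkowski's inequality gives
$$\sqrt{\operatorname{Var}X}\le5\sqrt{qn}\sum_iv_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le5\sqrt{qn(1+\log n)}\,\|v\|.$$
Splitting a general such $v$ into positive and negative parts costs a factor $\sqrt2$. The vectors constant on these components form a space of codimension at most $j-1$, so min–max gives the upper bound.

For optimality, take a cycle with $k+1$ edges and replace one edge by $k$ parallel edges. Give its $n=2k$ edges cost zero. Exactly one of the $k^2+1$ spanning trees avoids the parallel class. The vector equal to $1/2$ on that class and $-1/2$ elsewhere lies in $V$, and shows that the least nonzero eigenvalue is at most $16/n^3$.

In the other direction, take the uniform matroid of rank $n/2$, with cost zero on $B_0$ and one elsewhere. The largest eigenvalue of $L$ is $n\exp(-1/\tau)$. By (4), $\lambda_1\exp(\gamma_1/\tau)\to n$ as $\tau\downarrow0$. □

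### 3.1 Sample size

Let $\widehat C$ be the empirical covariance, with divisor $N$, of $N$ independent bases. Define its relative error on $V$ by $\mathcal E=\|C^{-1/2}\widehat CC^{-1/2}-I\|_{\rm op}$. Put $\gamma_*=\gamma_{\dim V}$ and $q_*=\exp(-\gamma_*/\tau)$.

**Proposition 3.2.** *For every $N$ and $0<\varepsilon<1$,*
$$\mathbb P(\mathcal E>\varepsilon)\le2n\exp\Big(-\frac{Nq_*\varepsilon^2}{1536\,n^4}\Big)+\frac{2n}{N\varepsilon},\qquad \mathbb P(\mathcal E<1)\le7n^2Nq_*.$$

*Proof.* By Theorem 3.1, the vector $Y=C^{-1/2}(\mathbf 1_B-\mathbb E\mathbf 1_B)$ satisfies $\|Y\|^2\le R:=128n^4/q_*$. The matrix Chernoff inequality [13, Corollary 5.2] gives
$$\mathbb P\Big(\Big\|N^{-1}\sum_iY_iY_i^\top-I\Big\|_{\rm op}>\frac\varepsilon2\Big)\le2n\exp\Big(-\frac{N\varepsilon^2}{12R}\Big).$$
Centering subtracts $\overline Y\,\overline Y^\top$, whose expected norm is at most $n/N$. Markov's inequality completes the first bound.

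For the second, choose a component $S$ of $G_{<\gamma_*}$ that is not a component of $G$. Then $\phi_S$ has positive variance, and (9) gives $\mathbb P(\phi_S\ne0)\le7n^2q_*$. If $\phi_S$ vanishes on the whole sample, its empirical variance is zero and $\mathcal E\ge1$. □

At fixed accuracy and confidence, the required sample size thus satisfies
$$\log N=\gamma_*/\tau+O(\log n),$$
uniformly over matroids, costs, and temperatures.

## 4 A local bound for matroid bases

When exchanges interact weakly, the comparison need not depend on total activity. Let $B_0$ again be arbitrary. Say that $h=(e,f)$ and $h'=(e',f')$ *interact* if $(e,f')$ or $(e',f)$ is an exchange. This includes $h=h'$. Put
$$\delta=\max_h\sum_{h'\text{ interacting with }h}q_{h'}.$$
Then $\delta\le s$. If $G$ has maximum degree $\kappa$, then also $\delta\le2\kappa^2\max_hq_h$.

Multiply all weights outside $B_0$ by $z$. The resulting covariance $C(z)$ is rational in $z$, with Taylor series $\sum_{j\ge1}A_jz^j$ and $A_1=L$. The matrix $H_k=A_1+\dots+A_k$ depends only on bases with $D(B)\le k$.

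**Theorem 4.1.** *If $\theta=2\mathrm e\delta<1$, then for every $k\ge1$,*
$$-\frac{\mathrm e\,\theta^k}{1-\theta}L\preceq C-H_k\preceq\frac{\mathrm e\,\theta^k}{1-\theta}L.$$

In particular, $L$ has relative error $O(\delta)$ as $\delta\to0$, independently of $n$ and $s$.

*Proof.* For $S\subseteq E$, contract $B_0\setminus S$ and restrict to $S$. This minor has fundamental graph $G[S]$, so it is a direct sum over the components of $G[S]$. Hence $B_0\triangle S$ is a basis exactly when $B_0\triangle S'$ is a basis for every component $S'$.

Call a nonempty set $S$ a *polymer* if $G[S]$ is connected and $B_0\triangle S$ is a basis. Two polymers are incompatible if they intersect or are adjacent. Bases then correspond to compatible families of polymers. By Brualdi's theorem, fix a perfect matching $F_S$ of each polymer. After tilting by $\exp(t(X-X_0))$, the polymer has weight $\prod_{h\in F_S}zq_h\exp(ta_h)$. Each $F_S$ is connected under interaction, and incompatible polymers have interacting matching edges.

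The formal Mayer expansion of the log-partition function sums over ordered $m$-tuples of polymers. The coefficient of a tuple's weight is bounded in absolute value by $1/m!$ times the number of spanning trees of its incompatibility graph [6]. To obtain $v^\top A_jv$, differentiate twice at $t=0$ and take the coefficient of $z^j$.

List the $j$ matching edges of a tuple in every possible order. The resulting bound is a sum, with factor $1/j!$, over sequences $(h_1,\dots,h_j)$, partitions of the positions into blocks that each list some $F_S$, and incompatibility trees on those blocks. Choose a red interaction tree inside each block, and one blue interacting pair for each tree edge between blocks. Together they form a two-colored spanning tree of the interaction graph on the positions. This colored tree determines both the partition and the tree on its blocks. Therefore
$$|v^\top A_jv|\le\frac{2^{j-1}}{j!}\sum_T\ \sum_{h_1,\dots,h_j}\Big(\sum_ia_{h_i}\Big)^2\prod_iq_{h_i}\prod_{ii'\in T}\mathbf 1\{h_i,h_{i'}\text{ interact}\},$$
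where $T$ ranges over the $j^{j-2}$ labeled trees.

We finish with the summation used in [11, Theorem 4.1]. Bound the square by $j\sum_ia_{h_i}^2$, root the $i$th term at position $i$, and sum from the leaves. Each nonroot position contributes at most $\delta$, so
$$|v^\top A_jv|\le\frac{j^j}{j!}(2\delta)^{j-1}v^\top Lv\le \mathrm e\,\theta^{j-1}v^\top Lv.$$
The Taylor series of the rational function $C(z)$ thus converges on a disk of radius greater than one. Summing its tail at $z=1$ proves the theorem. □

## 5 Discussion

The exchanges at a minimum-cost basis determine every variance within a polynomial factor, even when that basis is exponentially unlikely. Some structure is necessary for such a statement. The uniform law on $(\{0,1\}^{n-1}\times\{0\})\cup\{u_n\}$ has all energies zero and a coordinate of variance below $2^{1-n}$. Theorem 3.1 therefore has no analogue for arbitrary set systems.

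We have not proved that the constants $9$ and $4$ in (4) can be replaced by one, and for small $s$ the constants in (2) remain better. The sampling bounds leave a polynomial gap. The proofs also use product weights, so they do not cover general log-concave distributions on bases.

## A A matroid attaining the upper factor

Let $m$ be large and $k=64m$. Layer $i\in\{1,\dots,m\}$ consists of four disjoint $k$-element sets $P_i^-,P_i^+,F_i^-,F_i^+$. Write $P_i=P_i^-\cup P_i^+$ and $F_i=F_i^-\cup F_i^+$. Take $B_0=\bigcup_iP_i$, so that $r=2km=128m^2$ and $n=2r$.

Join consecutive layers by perfect matchings from $P_i^+$ to $F_{i+1}^-$ and from $F_i^+$ to $P_{i+1}^-$. Within layer $i$, include each pair in $P_i\times F_i$ independently with probability $\pi=40(\log k)/k$. Call this graph $G$.

Let $M$ be a matrix with algebraically independent real entries on the edges of $G$ and zeros elsewhere. The matroid represented by $[I\ M]$ has fundamental graph $G$. A set $B_0\triangle S$ is a basis exactly when $G[S]$ has a perfect matching. Set all costs to zero, and let $v=i$ on layer $i$. Then $v^\top Lv=2k(m-1)\le r$.

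**Most $r$-subsets are bases.** Let $B$ be a uniform $r$-subset of $E$, and let $S=B\triangle B_0$. Let $\phi_i$ be the number of elements of $B$ in the first $i$ layers, minus $2ki$. Call $B$ *typical* if:

1. each matching between layers has at least $k/8$ edges inside $S$;
2. $|S\cap P_i|\ge k/2$ for every $i$;
3. $|\phi_i|\le k/8$ for every $i$.

The first two conditions fail with probability $o(1)$. This follows from Chernoff bounds for independent fair bits, since conditioning on $|B|=r$ costs a factor $O(\sqrt r)$. By the reflection principle, the third fails with probability at most
$$2\binom{2r}{r+k/4}\Big/\binom{2r}r\longrightarrow2\mathrm e^{-2}.$$
Hence at least $70\%$ of the $r$-subsets are typical when $m$ is large.

Fix a typical $B$. Between layers $i$ and $i+1$, select $|\phi_i|$ edges inside $S$. Take them from the matching on $F_i^+$ if $\phi_i>0$, and from the matching on $P_i^+$ otherwise. After their endpoints are removed, each layer of $S$ has two sides of equal size $j\in[k/4,2k]$. By Hall's theorem, a given layer lacks a perfect matching with probability at most
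$$2\sum_{1\le a\le(j+1)/2}\binom ja\binom j{a-1}(1-\pi)^{a(j+1-a)}\le2\sum_{a\ge1}\big(j^2\exp(-\pi j/2)\big)^a=O(k^{-3}).$$
The expected fraction of typical sets that are not bases is therefore $o(1)$. The expected number of edges is $O(r\log r)$. By Markov's inequality, we can fix $G$ so that $s=O(r\log r)$ and at least half of all $r$-subsets are bases.

**The variance.** For a uniform $r$-subset, $X$ has variance $\sigma^2\sim rm^2/24$. The largest squared deviation of $v$ from its mean is a vanishing fraction of the sum of squared deviations. The central limit theorem for sampling without replacement [8] therefore shows that $X$, once standardized, converges to a standard normal variable.

For large $m$, every interval of length $\sigma/2$ thus has probability at most $1/4$. Conditioning on being a basis at most doubles this probability. Applying this to the interval centered at the conditional mean gives
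$$v^\top Cv\ge\tfrac12(\sigma/4)^2\ge c\,r^2\ge c\,r\,v^\top Lv,$$
which proves Proposition 2.6. □
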